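# Self-annealing of mean-field Langevin dynamics with a logarithmic internal energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from an example in [1], we study the overdamped mean-field Langevin dynamics of the energy $H(\mu)=a\log\langle\mu,W\rangle$. Here $a>d/2$, and $W$ is a Morse potential on $\mathbb R^d$ with a unique global minimum, of value $0$. For large $a$, the invariant measure map has no fixed point. First, we show that every solution either converges to an equilibrium or collapses onto the global minimum. Secondly, we prove that a collapse takes finite time if and only if $W$ has no other local minimum. Next, we show that otherwise the inverse temperature generated by a collapsing solution satisfies $\beta_t\sim(\log t)/D$, where $D$ is Hajek's critical depth. Thus this autonomous equation selects the critical schedule of simulated annealing, whatever $a$ and the initial law. Finally, for generic $W$, we determine $\beta_t$ up to an additive $o(1)$ in terms of the Eyring–Kramers prefactor.

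## Introduction

The starting point of this work is the study in [1] of the McKean–Vlasov equation
$$dX_t=\sqrt2\,dB_t-\mathcal D_mH(\mu_t,X_t)\,dt,\qquad \mu_t:=\mathbb P_{X_t},$$
and of its *invariant measure map* $\Phi(\mu)\propto\exp(-\frac{\delta H}{\delta m}(\mu,\cdot))$. Under uniform convexity in space and small interaction, both $\Phi$ and the flow are shown there to be contractions.

One example proposed in [1] is the *internal flat energy* $H_\psi(\mu)=\psi(\langle\mu,W\rangle)$. The hypotheses require $\psi'W$ to be uniformly convex and $\psi''\,\nabla W\otimes\nabla W$ to be bounded, which together force $\psi''=0$. For a nonlinear $\psi$, the map $\Phi$ may have no fixed point at all. *What does the dynamics do in that case?*

We answer this question for $\psi=a\log$, the choice for which energy and entropy scale in the same way under concentration. The equation is
$$dX_t=\sqrt2\,dB_t-\beta_t\nabla W(X_t)\,dt,\qquad \beta_t:=\frac{a}{\mathbb E[W(X_t)]}.\tag{0.1}$$
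In the time $v=\int_0^t\beta_s\,ds$, it is a gradient descent on $W$ at temperature $\mathbb E[W]/a$. It is therefore a *simulated annealing* whose schedule is produced by the solution.

In classical annealing the schedule is prescribed. The inverse temperature $(\log v)/c$ leads to the global minimum when $c$ exceeds the *critical depth* $D$ of the landscape, and can fail when $c<D$. See Hajek [13] for finite chains, and Holley, Kusuoka and Stroock [16] and Miclo [18] for diffusions. To cool at the critical speed, one must know $D$.

Several forms of feedback have been considered. Temperatures depending on the value of $W$ at the current point go back at least to [6], and a scheme of this type with algebraic convergence is analysed in [11]. In [7] the noise depends on the local density, and a cooling schedule is still prescribed. The closest work in spirit is that of Herty and Zanella [15], who design a closed-loop control of the temperature that makes a relative entropy decay.

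For mean-field Langevin dynamics, the long-time theory mostly concerns convergence to an equilibrium, for instance under small interaction [1] or flat convexity [9]. Our energy is concave and unbounded below. Fokker–Planck equations with a multiplier enforcing a moment constraint are studied in [2, 10] and, for small prescribed noise, in [14]. To our knowledge, no feedback rule was known to select the constant $D$.

The mechanism is the following. At inverse temperature $\beta$, thermal fluctuations carry the energy $d/(2\beta)$, whereas (0.1) demands $a/\beta$. The difference has to be stored in the non-global wells, so the system can cool only as fast as these wells empty. Two difficulties arise in making this rigorous. The schedule is not known to be monotone or slowly varying. Moreover, the deepest well may contain nested wells, and may for a long time hold too little mass to affect the temperature.

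**Main contributions**

1. `Collapse`
   - Every solution converges to a fixed point of $\Phi$ or collapses onto the global minimum (Theorem 1.1).
   - A collapse takes finite time exactly when there is no other local minimum (Theorem 1.2).
2. `Cooling schedule`
   - If there is another local minimum, every collapsing solution satisfies $\beta_t\sim(\log t)/D$ (Theorem 1.3).
   - Generically, $D\beta_t=\log t+2\log\log t+\text{const}+o(1)$, with an explicit constant independent of $a$ and $\mu_0$ (Theorem 1.4).

**Plan of the paper.** Section 1 contains the assumptions, the theorems, comments and examples. Section 2 introduces the Fokker–Planck equation and two static estimates. All proofs are in Section 3.

## 1 Assumptions and main theorems

### 1.1 Settings and assumptions

**Settings.** We identify a measure with its density, and write $\mathcal W_2$ for the Wasserstein metric and $\mathrm{KL}$ for the relative entropy. The letters $c,C$ denote positive constants which may change from line to line. For $\mu\in\mathcal P_2(\mathbb R^d)\setminus\{\delta_0\}$, set
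$$\beta(\mu):=\frac a{\langle\mu,W\rangle},\qquad \mathcal F(\mu):=a\log\langle\mu,W\rangle+\int\mu\log\mu .$$
Let $\pi_\theta\propto e^{-\theta W}$. Then $\Phi(\mu)=\pi_{\beta(\mu)}$, so the fixed points of $\Phi$ are the $\pi_\theta$ with
$$\theta\langle\pi_\theta,W\rangle=a.\tag{1.1}$$
The *communication height* $h(x,y)$ is the infimum, over continuous paths from $x$ to $y$, of the maximum of $W$ along the path.

**Assumptions.**

**A 1.1** (`Landscape and feedback`). The potential $W$ is smooth, has a bounded Hessian, and is the sum of a uniformly convex function and a compactly supported one. Its critical points are nondegenerate, $W(0)=0$, and $W>0$ elsewhere. Moreover $\alpha:=a-d/2>0$.

The set $\mathcal Z$ of critical points is then finite. With $\rho:=\operatorname{dist}(\cdot,\mathcal Z)$, we have $W\asymp|x|^2$ and $|\nabla W|\asymp\rho$. In particular $|\nabla W|^2\le CW$.

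The function $h(\cdot,0)-W$ is continuous and compactly supported. The *critical depth* is
$$D:=\max_x\big(h(x,0)-W(x)\big).$$
It is positive if and only if $W$ has a local minimum other than $0$. In that case we call a maximizer $z$ a *deepest minimum*, and the component $\Omega$ of $\{W<h(z,0)\}$ containing $z$ a *deepest well*. Since $h(\cdot,0)$ is constant on $\Omega$, the point $z$ minimizes $W$ on $\Omega$. Two deepest wells are equal or disjoint.

The next assumption is used only in Theorem 1.4.

**A 1.2** (`Generic deepest well`). We have $D>0$, there is only one deepest minimum $z$, and there is only one critical point $\sigma$ at the level $h(z,0)$.

Then $\nabla^2W(\sigma)$ has exactly one negative eigenvalue $-\omega$, and we set
$$\Lambda:=\frac{\omega}{2\pi}\sqrt{\frac{\det\nabla^2W(z)}{|\det\nabla^2W(\sigma)|}}.$$

Throughout, $\mu_0\in\mathcal P_2(\mathbb R^d)\setminus\{\delta_0\}$. Picard iteration on the function $\beta$ gives a unique solution of (0.1) on a maximal interval $[0,T^*)$. The derivative $\frac d{dt}\langle\mu_t,W\rangle=\langle\mu_t,\Delta W-\beta_t|\nabla W|^2\rangle$ is bounded. Hence $T^*<\infty$ implies $\beta_t\to\infty$.

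### 1.2 Main results on collapse

**Theorem 1.1** (`Equilibrium or collapse`). *Under A 1.1, exactly one of the following holds.*

1. *$T^*=\infty$, and $\mu_t$ converges in $\mathcal W_2$ to a fixed point of $\Phi$.*
2. *The solution collapses: as $t\uparrow T^*$, we have $\mathcal F(\mu_t)\to-\infty$, $\beta_t\to\infty$ and $\mathcal W_2(\mu_t,\delta_0)\to0$.*

*The number $a^*:=\sup_{\theta>0}\theta\langle\pi_\theta,W\rangle$ is finite, and for $a>a^*$ every solution collapses. For any $a>d/2$, the functional $\mathcal F$ is unbounded below, and every solution with $\mathcal F(\mu_0)$ sufficiently negative collapses.*

*Proof.* See Section 3.2.

**Theorem 1.2** (`Finite-time collapse`). *Under A 1.1, a collapsing solution has $T^*<\infty$ if and only if $0$ is the only local minimum of $W$.*

*Proof.* See Section 3.2 and Proposition 3.1.

### 1.3 Main results on the cooling schedule

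**Theorem 1.3** (`Selection of Hajek's constant`). *Assume A 1.1 and $D>0$. Every collapsing solution satisfies*
$$\lim_{t\to\infty}\frac{\beta_t}{\log t}=\frac1D,\qquad\text{that is,}\qquad \mathbb E[W(X_t)]\sim\frac{aD}{\log t}.$$

*Proof.* See Section 3.3.

**Theorem 1.4** (`Eyring–Kramers expansion`). *Assume A 1.1 and A 1.2, and let $\Omega$ be the deepest well. Every collapsing solution satisfies*
$$D\beta_t=\log t+2\log\log t+\log\frac\Lambda D+o(1),\qquad \mu_t(\Omega)\sim\frac{\alpha D}{W(z)\log t}.$$

*Proof.* See Section 3.4.

### 1.4 Comments on the results and assumptions

In the usual annealing time $v=\int_0^t\beta_s\,ds$, Theorem 1.3 reads $\beta\sim(\log v)/D$, and Theorem 1.4 reads
$$\Lambda e^{-D\beta}\sim\frac1{v\log v}.$$
The left side is the Kramers rate of escape from the deepest well. Hajek's criterion for convergence is that this rate have a divergent integral. The dynamics meets it with a divergence of order only $\log\log v$.

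The equation uses the value $\min W=0$, but no information on the barriers. We do not claim that it is a fast optimization method. We do not treat several global minima, the particle system or the kinetic equation.

### 1.5 Examples

**Quadratic potential.** For $W=|x|^2/2$, we have $\frac d{dt}\langle\mu_t,W\rangle=d-2a$. Hence $T^*=\langle\mu_0,W\rangle/(2a-d)$, and the threshold $a>d/2$ cannot be lowered. By Theorem 1.2, one additional local minimum, however shallow, makes every solution global.

**Asymmetric double well.** Let $d=1$, and let $W$ have three critical points $0<\sigma<z$. Then A 1.2 holds, with $D=W(\sigma)-W(z)$ and $\Lambda=\sqrt{W''(z)|W''(\sigma)|}/(2\pi)$.

## 2 Connection with partial differential equations

Write $\mathcal L_\theta:=\Delta-\theta\nabla W\cdot\nabla$. For a density $\mu$, with $\beta=\beta(\mu)$, set
$$J:=\nabla\mu+\beta\mu\nabla W,\qquad I:=\int\frac{|J|^2}\mu .$$
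The law of (0.1) solves $\partial_t\mu_t=\nabla\cdot J_t$. Once $(\beta_t)$ is known, this is a linear Fokker–Planck equation with a Lipschitz gradient drift. By the standard theory [3, 5], $\mu_t$ has a positive density and finite entropy for $t>0$, and
$$\frac d{dt}\mathcal F(\mu_t)=-I_t,\qquad \mathcal W_2(\mu_s,\mu_t)\le\int_s^t\sqrt{I_u}\,du,\qquad\Big|\frac d{dt}\beta_t^{-1/2}\Big|\le C\sqrt{I_t}.\tag{2.1}$$
The last bound follows from $\frac d{dt}\langle\mu_t,W\rangle=-\int\nabla W\cdot J_t$ and the Cauchy–Schwarz inequality. After a shift of time, we may assume $\mathcal F(\mu_0)<\infty$.

Let $\mathsf g$ be the centered Gaussian density with covariance $\nabla^2W(0)^{-1}$. We define a monotone substitute $b$ for $\beta$ by
$$\mathcal F(\mu)=:-\alpha\log b(\mu)+a\log a+\int\mathsf g\log\mathsf g .$$
Gaussians minimize $\int\mu\log\mu$ at a given second moment, so $\mathcal F\ge-\alpha\log\beta-C$. Thus $b_t:=b(\mu_t)$ is continuous and nondecreasing, and
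$$\beta_t\ge c_0b_t,\qquad\int_s^tI_u\,du=\alpha\log\frac{b_t}{b_s},\tag{2.2}$$
where $c_0>0$ depends only on $W$ and $a$.

For a vector field $\xi$, integration by parts gives
$$\int(\beta\,\xi\cdot\nabla W-\nabla\cdot\xi)\,d\mu=\int\xi\cdot J,\qquad\Big|\int\xi\cdot J\Big|\le\sqrt I\,\|\xi\|_{L^2(\mu)}.\tag{2.3}$$
Take $\xi=\chi^2\nabla W$, with $0\le\chi\le1$ Lipschitz. Young's inequality gives
$$\beta\int\chi^2|\nabla W|^2d\mu\le C\int_{\{\chi>0\}}\big(1+|\nabla\chi||\nabla W|\big)\,d\mu+\frac I\beta.\tag{2.4}$$

The next two lemmas describe states of small dissipation. This way of approaching slow motion goes back to [19], and to [14] for nonlocal Fokker–Planck equations.

**Lemma 2.1** (`Energy balance`). *Consider a sequence of densities in $\mathcal P_2$ along which $\beta\to\infty$ and $I/\beta\to0$. Then $\beta/b\to1$, and for every sufficiently small fixed $r>0$,*
$$\beta\int_{|x|>r}W\,d\mu\to\alpha,\qquad\beta\sum_{z\in\mathcal Z\setminus\{0\}}W(z)\,\mu(B(z,r))\to\alpha.\tag{2.5}$$

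**Lemma 2.2** (`Mass and dissipation`). *For $x,y\in\mathbb R^d$ and $\varepsilon>0$, there are $r,C>0$ such that, for every density,*
$$\mu(B(x,r))\le Ce^{\varepsilon\beta}\Big(e^{\beta(h(x,y)-W(x))}I+e^{-\beta(W(x)-W(y))}\Big).\tag{2.6}$$
*Moreover, for $R_0$ fixed large enough and $\beta\ge1$,*
$$\mathcal T:=\int_{\{W>R_0\}}|\nabla W|^2d\mu\le Ce^{\varepsilon\beta}\big(I+e^{-\beta(R_0-1)}\big).\tag{2.7}$$

*Proofs.* See Section 3.1.

## 3 Proof of main theorems

### 3.1 Proof of the static estimates

*Proof of Lemma 2.1.* Let $\nu$ be the image of $\mu$ under $x\mapsto\sqrt\beta\,x$. Its second moment is bounded, and
$$\int\frac{|\nabla\nu|^2}\nu\le\frac{2I}\beta+2\beta\int|\nabla W|^2d\mu\le C.$$
So $\sqrt\nu$ is bounded in $H^1$. The sequence $\nu$ is therefore relatively compact in $L^1$ and bounded in $L^{1+2/d}$. Moreover,
$$\big\|\nabla\nu+\sqrt\beta\,\nabla W(\cdot/\sqrt\beta)\,\nu\big\|_{L^1}\le\sqrt{I/\beta}\to0.$$
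Every limit thus solves $\nabla\nu+\nabla^2W(0)y\,\nu=0$, and $\nu\to\mathsf g$ in $L^1$.

We have $|\nu\log\nu|\le C(\nu^{1+q}+\nu^{1-q})$ for small $q>0$. By the $L^{1+2/d}$ and moment bounds, the entropies converge. Since $\int\mu\log\mu=\frac d2\log\beta+\int\nu\log\nu$, this means $\beta/b\to1$.

Apply (2.4) with a cutoff equal to $0$ on $\{\rho\le R/(2\sqrt\beta)\}$ and to $1$ on $\{\rho\ge R/\sqrt\beta\}$, chosen so that $|\nabla\chi||\nabla W|\le C$. Markov's inequality gives $\mu(\chi>0)\le C/R^2$. Hence
$$\limsup\ \beta\int_{\{\rho\ge R/\sqrt\beta\}}\rho^2d\mu\le\frac C{R^2}.\tag{3.1}$$
We now split the identity $\beta\langle\mu,W\rangle=a$ into three contributions and let $R\to\infty$.

- On $\{\rho\ge r\}$ we have $W\le C_r\rho^2$, so this set contributes $o(1)$.
- The ball $B(0,r)$ contributes $d/2+o(1)$, by (3.1) and $\nu\to\mathsf g$.
- For $z\in\mathcal Z\setminus\{0\}$, we have $\mu(B(z,r))\le C/\beta$, and $|W-W(z)|\le C\rho^2$ on this ball. By (3.1), it contributes $\beta W(z)\mu(B(z,r))+o(1)$.

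This proves (2.5). ∎

*Proof of Lemma 2.2.* Let $U$ be a connected finite union of open balls, containing $x$ and $y$, on which $W\le h(x,y)+\varepsilon/2$. Take $r$ so small that $B(x,r)$ and $B(y,r)$ lie in $U$, and that $W$ oscillates by at most $\varepsilon/2$ on each of them.

The function $f=(\mu e^{\beta W})^{1/2}$ satisfies $4|\nabla f|^2=e^{\beta W}|J|^2/\mu$. The unweighted Poincaré inequality on $U$ gives
$$\int_{B(x,r)}f^2\le C\int_U|\nabla f|^2+C\int_{B(y,r)}f^2\le Ce^{\varepsilon\beta/2}\big(e^{\beta h(x,y)}I+e^{\beta W(y)}\big).$$
This yields (2.6).

By (2.4), $\mathcal T\le CI+C\mu(R_0-1\le W\le R_0)+C\mu(W>R_0)$, where the last constant does not depend on $R_0$. For $R_0$ large, the last term is at most $\mathcal T/2$, and $h(x,0)=W(x)$ on the compact shell $\{R_0-1\le W\le R_0\}$. Covering this shell by finitely many balls and using (2.6) with $y=0$ proves (2.7). ∎

### 3.2 Proof of the results on collapse

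*Proof of Theorem 1.1.* If $b_t\to\infty$, the solution collapses, by (2.2) and $W\asymp|x|^2$.

Otherwise $b_t$ is bounded and $\int_0^{T^*}I<\infty$. By Lemma 2.1, $I_t\ge c\beta_t$ whenever $\beta_t$ is large enough. At such times (2.1) gives $|\frac d{dt}\log\beta_t|\le C\sqrt{\beta_tI_t}\le CI_t$. Hence $\beta_t$ stays in a compact subset of $(0,\infty)$, and $T^*=\infty$.

On this compact set, the Bakry–Émery, Holley–Stroock and Otto–Villani theorems [4] give $\mathcal W_2^2(\mu_t,\pi_{\beta_t})\le CI_t$. Together with (2.1) and $\int_t^{t+1}I\to0$, this yields $\mathcal W_2(\mu_t,\pi_{\beta_t})\to0$. So every limit point of $\beta_t$ solves (1.1).

The left side of (1.1) is analytic in $\theta$ and tends to $d/2<a$ at infinity. The solutions of (1.1) are therefore isolated and bounded above. Since the limit points of $\beta_t$ form an interval, $\beta_t$ converges, and so does $\mu_t$.

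In this case (2.2) bounds $b_0$ from above, and hence $\mathcal F(\mu_0)$ from below, in terms of $W$ and $a$ only. Concentrated Gaussians show that $\inf\mathcal F=-\infty$. Finally, $a^*<\infty$ follows from $W\asymp|x|^2$ by scaling, and (1.1) has no solution when $a>a^*$. ∎

*Proof of Theorem 1.2 when $0$ is the only local minimum.* Let $S=2^k$ be large, and let $\mathcal J$ be a compact time interval on which $S\le b_t\le2S$. We show that $|\mathcal J|\le CS^{-1/2}$. Summing over $k$ then gives $T^*<\infty$.

On $\mathcal J$ we have $\beta_t\ge c_0S$ and $\int_{\mathcal J}I\le C$. Fix a small $r$. By Lemma 2.1, at each $t\in\mathcal J$, either $I_t\ge cS$ or
$$\sum_{z\in\mathcal Z\setminus\{0\}}\mu_t(B(z,r))\ge c/S.\tag{3.2}$$
The first case occupies a set of times of measure at most $C/S$.

At each $z\in\mathcal Z\setminus\{0\}$, the Hessian has a unit eigenvector $n$ with eigenvalue $-\omega_z<0$. Put $p=n\cdot(x-z)$ and $V=\chi\sqrt{p^2+1/S}$, where $\chi$ is a smooth cutoff equal to $1$ on $B(z,r)$ and supported in $B(z,2r)$. On $B(z,r)$,
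$$\mathcal L_{\beta_t}V\ge\frac{1/S}{(p^2+1/S)^{3/2}}+\frac{\beta_t\omega_zp^2}{(p^2+1/S)^{1/2}}-C\beta_t\rho^2\ge c\sqrt S-C\beta_t\rho^2 .$$
On the remaining annulus, $\mathcal L_{\beta_t}V\ge-C\beta_t\rho^2$.

Since $\mu_t(B(z,3r))\le C/S$, we have $0\le\langle\mu_t,V\rangle\le C/S$, and (2.4) gives $\beta_t\int_{B(z,2r)}\rho^2d\mu_t\le C(1+I_t)/S$. Integrating $\frac d{dt}\langle\mu_t,V\rangle$ over $\mathcal J$, we get
$$\sqrt S\int_{\mathcal J}\mu_t(B(z,r))\,dt\le C\,\frac{1+|\mathcal J|}S .$$
With (3.2), this gives $|\mathcal J|-C/S\le C(1+|\mathcal J|)S^{-1/2}$, as required. ∎

### 3.3 Proof of the selection of Hajek's constant

From now on, $D>0$ and the solution collapses. For a local minimum $z\ne0$, let $K_z$ and $K_z^+$ be the components containing $z$ of $\{W\le W(z)+\gamma\}$ and $\{W<W(z)+2\gamma\}$ respectively. We fix $0<\gamma<\min(1,D)/2$ so small that distinct critical values differ by more than $4\gamma$, and that the sets $K_z^+$ lie in disjoint balls on which $W$ is uniformly convex.

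The first step also completes the proof of Theorem 1.2.

**Proposition 3.1** (`Slow variation`). *We have $T^*=\infty$, $b_{t+1}/b_t\to1$ and $\beta_t/b_t\to1$.*

*Proof.* Put $\theta_u=c_0b_u/2\le\beta_u/2$ and $V_u=\exp(\theta_u(W-W(z)-2\gamma))$. On $K_z^+$ we have $\partial_uV_u\le0$ and $|\nabla W|^2\ge c(W-W(z))$. Hence
$$\mathcal L_{\beta_u}V_u\le\big(C\theta_u-\theta_u^2|\nabla W|^2\big)V_u\le C\theta_ue^{-2\gamma\theta_u}.$$
By Itô's formula, there is $\kappa>0$ such that, for $s$ close to $T^*$,
$$\mathbb P\big(X\text{ leaves }K_z^+\text{ during }[s,t]\ \big|\ X_s\in K_z\big)\le e^{-\kappa b_s}+\int_s^te^{-\kappa b_u}du.\tag{3.3}$$
If $\int_0^{T^*}e^{-\kappa b_u}du$ were finite, a positive mass would stay in $K_z^+$ up to $T^*$, contradicting the collapse. So this integral diverges, and $T^*=\infty$.

Call a time $s$ *calm* if $I_s\le e^{-\kappa b_s/2}$. There are arbitrarily large calm times. Otherwise, by (2.2), we would have $\int^\infty e^{-\kappa b_u}du\le\int^\infty e^{-\kappa b_u/2}I_u\,du<\infty$.

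Let $s$ be a large calm time. If $x\in\mathcal Z$ is not a local minimum, there is $y$ with $W(y)<W(x)=h(x,y)$. By (2.6), the mass near $x$ is exponentially small in $\beta_s$. So Lemma 2.1 gives
$$\sum_zW(z)\mu_s(K_z)\ge\frac{\alpha+o(1)}{b_s},$$
where the sum is over the local minima other than $0$. Set $L=e^{3\kappa b_s/4}$. By (3.3),
$$\int_{\bigcup_zK_z^+}W\,d\mu_t\ge\frac{\alpha+o(1)}{b_s}\qquad\text{for }s\le t\le s+L.\tag{3.4}$$

On this interval we therefore have $b_t\le C\beta_t\le Cb_s$, and so $\int_s^{s+L}I\le C$. Choose $t\in[s+L/2,s+L]$ with $I_t\le C/L$. Comparing (3.4) with (2.5) at time $t$ gives $b_t\le(1+o(1))b_s$. In particular, $t$ is again calm.

Iterating, we obtain calm times $s_n$ with $s_{n+1}-s_n\ge1$ and $b_{s_{n+1}}/b_{s_n}\to1$. By monotonicity $b_{t+1}/b_t\to1$, that is, $\int_t^{t+1}I\to0$.

Finally, for any large $t$, choose $u\in[t,t+1/b_t]$ with $I_u=o(b_t)$. Lemma 2.1 gives $\beta_u\sim b_u\sim b_t$. By (2.1) and the Cauchy–Schwarz inequality, $|\beta_t^{-1/2}-\beta_u^{-1/2}|=o(b_t^{-1/2})$. Hence $\beta_t\sim b_t$. ∎

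We next show that small oscillations of the temperature, at any frequency, cannot pump mass out of a deepest well. Fix such a well $\Omega$, and put $w=\min_\Omega W$ and $K=\Omega\cap\{W\le w+\gamma\}$. We use the embedded chain of Freidlin and Wentzell [12, Chapter 6], with a balance of fluxes in place of their graph formulas.

**Lemma 3.2** (`Trapping under a rough schedule`). *Let $0<D'<D$. There are $\eta,\kappa>0$ such that the following holds for all large $\beta$. Let $dX_u=\sqrt2\,dB_u-\beta_u\nabla W(X_u)\,du$ on $[s,t]$, for any continuous deterministic schedule with values in $[\beta,(1+\eta)\beta]$. Assume $X_s\in K$ and $t-s\le e^{D'\beta}$. Then, with probability at least $1-e^{-\kappa\beta}$, the process stays in $\Omega$ on $[s,t]$ and visits $K$ during $[\max(s,t-1),t]$.*

*Proof.* Extend the schedule by a constant and change time, to obtain
$$dY_v=-\nabla W(Y_v)\,dv+\sqrt{2/\tilde\beta_v}\,dB_v,\qquad Y_0\in K,\qquad\beta\le\tilde\beta_v\le(1+\eta)\beta.$$
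Let $z_1,\dots,z_k$ be the critical points in $\Omega$, and write $W_i=W(z_i)$. Fix a level $h'<w+D$ larger than $w+D'$, than $w+2\gamma$, and than every $h(z_i,z_j)$. Let $\zeta$ be the first time at which $W(Y)=h'$.

Let $\varepsilon>0$ be small, and put $\eta=\varepsilon$ and $\theta=(1-\varepsilon)\beta$. Let $B_i$ be the closed ball around $z_i$ of a small radius $r\le\sqrt\varepsilon$. In this proof, $C$ does not depend on $\varepsilon$, and $\beta$ is large depending on $\varepsilon$. All bounds are uniform in the starting time and in the schedule.

Let $\tau_0$ be the first hitting time of $\bigcup_iB_i$, and let $\tau_{n+1}$ be the first time from $\tau_n+1$ onwards at which $Y\in\bigcup_iB_i$. If $\tau_n<\zeta$, let $\xi_n$ be the index of the ball visited at time $\tau_n$. We call $[\tau_n,\tau_{n+1}\wedge\zeta]$ a *step*.

**Upper bounds for one step.** Applied to $V=e^{\theta W}$, the generator of $Y$ gives at most $(C-\varepsilon\theta|\nabla W|^2)V$. This is at most $CV$ everywhere, and at most $-V$ in $\Omega\cap\{W\le h'\}$ outside the balls. By optional stopping, a step starting in $B_i$ satisfies, for every $\ell\le h'$,
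$$\mathbb P\Big(\max_{\text{step}}W(Y)\ge\ell\Big)\le e^{-\beta(\ell-W_i-C\varepsilon)},\qquad\mathbb E\int_{\text{step}}e^{\theta W(Y_v)}dv\le e^{\beta(W_i+C\varepsilon)}.\tag{3.5}$$

**Lower bound for one step.** Call two critical points *adjacent* if an orbit of the gradient flow joins them. If $z_i$ and $z_j$ are adjacent, a step starting in $B_i$ satisfies
$$\mathbb P(\text{the step ends in }B_j)\ge e^{-\beta((W_j-W_i)_++C\varepsilon)}.\tag{3.6}$$

To see this, orient the orbit from $z_i$ to $z_j$. Let the path $\phi$ go linearly, in unit time, from the starting point to the last point of the orbit in $\bar B(z_i,2r)$. Let it then follow the orbit at speed $|\nabla W|$ until it reaches $\bar B(z_j,r/2)$. The control $f=\dot\phi+\nabla W(\phi)$ satisfies $\frac14\int|f|^2\le(W_j-W_i)_++Cr^2$.

Let $\mathbb Q$ be the law obtained by adding the drift $f$, and let $E$ be the event that $Y$ stays within $r/2$ of $\phi$. For small $r$, this event forces the step to end in $B_j$. Gronwall's lemma gives $\mathbb Q(E)\to1$, and Girsanov's theorem gives $\mathrm{KL}(\mathbb Q|\mathbb P)=\frac14\int\tilde\beta|f|^2$. The inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q|\mathbb P)+\log2$ now proves (3.6).

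**Chains.** Any $z_i$ and $z_j$ are linked by a chain of adjacent critical points of level at most $h(z_i,z_j)$. Indeed, let $O$ be the component containing them of $\{W<\ell'\}$, with $\ell'$ slightly above $h(z_i,z_j)$. Group the critical points of $O$ into classes linked by chains within $O$. A limit of gradient orbits is a broken orbit, so the points of $O$ that descend to a given class form a closed subset of $O$. As $O$ is connected, there is only one class.

**The initial segment.** Up to $\tau_0\wedge\zeta$, the process $e^vV(Y_v)$ is a supermartingale. Hence, outside an event of probability at most $e^{-\theta\gamma}+e^{\theta\gamma-\beta}$, we have $\tau_0\le\beta$ and $W(Y)<w+2\gamma$ on $[0,\tau_0]$. In that case $W_{\xi_0}=w$ and $B_{\xi_0}\subset K$. We condition on such an initial segment.

**Balance of fluxes.** Let $T\le2\beta e^{D'\beta}$ and $N=\lfloor T\rfloor+1$. Let $N_i$ be the expected number of $n<N$ with $\tau_n<\zeta$ and $\xi_n=i$. Set $g_i=N_ie^{\beta W_i}$.

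Take a nonempty set $A$ of indices with $\xi_0\notin A$, and let $\ell=\min\{h(z_i,z_j):i\in A,\ j\notin A\}$. Among the first $N$ steps, there are no more transitions from $A$ to $A^c$ than from $A^c$ to $A$. By the chain property, some adjacent pair across this cut has both levels at most $\ell$. On the other hand, every step across the cut reaches the level $\ell-Cr^2$. Taking expectations and using (3.5) and (3.6), we get
$$\Big(\min_Ag\Big)e^{-\beta(\ell+C\varepsilon)}\le k\Big(\max_{A^c}g\Big)e^{-\beta(\ell-C\varepsilon)}.$$
Start from $A^c=\{\xi_0\}$ and repeatedly move a minimizing index from $A$ to $A^c$. Since $g_{\xi_0}\le Ne^{\beta w}$ and $k$ is fixed, we obtain
$$\max_ig_i\le Ne^{\beta(w+C\varepsilon)}.$$

**Conclusion.** Each completed step lasts at least one unit of time. Summing (3.5) over the first $N$ steps therefore gives
$$\mathbb P(\zeta\le\tau_0+T)\le Ne^{-\beta(h'-w-C\varepsilon)},\qquad\mathbb E\int_{\tau_0}^{(\tau_0+T)\wedge\zeta}\mathbf 1_{\{Y_v\notin K\}}\,dv\le Ne^{-\beta(\gamma-C\varepsilon)}.$$
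Fix $\varepsilon$ small enough. By the first bound, $Y$ stays in $\Omega$ on $[0,T]$, except with exponentially small probability.

If $T\ge\beta$, it also visits $K$ during $[T/2,T]$, with the same kind of exception. Indeed, either $\tau_0$ lies in this interval, or $\tau_0<T/2$ and Markov's inequality applies to the second bound.

Now take for $T$ the length of $[s,t]$ in the new time, and restart at the first visit to $K$ from time $T/2$ onwards. Each restart at least halves the remaining time. After at most $C\beta$ restarts, that time is less than $\beta$, hence less than $1$ in the original scale. A last use of the exit bound and a union bound finish the proof. ∎

**Proposition 3.3** (`Trapping along the solution`). *Let $0<D'<D$. There is $\kappa>0$ with the following property. If $s$ is large and $u-s\le e^{D'b_u}$ for all $u\in[s,t]$, then*
$$\mathbb P\big(X\text{ leaves }\Omega\text{ during }[s,t]\ \big|\ X_s\in K\big)\le e^{-\kappa b_s}.$$

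*Proof.* Take $D''\in(D',D)$, and take $\eta$ from Lemma 3.2 for $D''$, decreasing it if necessary. Cut $[s,t]$ at times $t_j$ with $b_{t_j}=(1+\eta/4)^jb_s$. Put $\beta^{(j)}=(1-\eta/4)b_{t_j}$.

By Proposition 3.1, the schedule lies in $[\beta^{(j)},(1+\eta)\beta^{(j)}]$ on $[t_j-1,t_{j+1}\wedge t]$. This interval has length at most $e^{D''\beta^{(j)}}$. Apply Lemma 3.2 on successive intervals, restarting each time at the visit to $K$ that it provides. The failure probabilities add up to at most $\sum_je^{-c\beta^{(j)}}\le e^{-\kappa b_s}$. ∎

*Proof of Theorem 1.3.* By Proposition 3.1, it suffices to show that $(\log t)/b_t\to D$.

**The cooling is not slower.** Suppose that $\log t\ge D'b_t$ along a sequence $t\to\infty$, for some $D'>D$. By (2.2), there is $u\in[t/2,t]$ with $I_u\le Ct^{-1}\log b_t$. Moreover $\beta_u\le(1+o(1))(\log t)/D'$. By (2.6) with $y=0$, the mass of $\mu_u$ near each $z\in\mathcal Z\setminus\{0\}$ is $o(1/\beta_u)$. This contradicts (2.5).

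**The cooling is not faster.** Let $D_1\in[0,D)$ bound $h(x,0)-W(x)$ over the critical points that are not deepest minima. Fix $D_1<D_2<D_3<D$.

There are arbitrarily large $s$ with $\log s>D_3b_s$. Otherwise Proposition 3.3 would keep a positive mass in a deepest well forever.

Suppose that $\log t\le D_2b_t$ along a sequence $t\to\infty$. Let $s$ be the last time before $t$ at which $\log s=D_3b_s$. Then $s\to\infty$ and
$$b_t\ge(D_3/D_2)\,b_s.\tag{3.7}$$
Since $e^{D_2b_s}\le s/2$, we can choose $s'\in[s-e^{D_2b_s},s]$ with $I_{s'}\le Ce^{-D_2b_s}\log b_s$. By (2.6), only the deepest minima contribute to (2.5) at time $s'$. Writing $w_\Omega$ and $K_\Omega$ for the objects attached to each deepest well, we get
$$\sum_\Omega w_\Omega\,\mu_{s'}(K_\Omega)\ge\frac{\alpha+o(1)}{b_s}.$$

Proposition 3.3 applies on $[s',t]$. Indeed, the first part of the proof gives $b_{s'}\ge(1-o(1))(D_3/D)b_s$. Hence
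$$s-s'\le\exp\Big(\Big(\frac{DD_2}{D_3}+o(1)\Big)b_{s'}\Big),\qquad\text{with }\frac{DD_2}{D_3}<D.$$
On $[s,t]$ we have $u\le e^{D_3b_u}$, by the choice of $s$.

By Proposition 3.1 and (3.7), there is $t'\in[t-1,t]$ with $t'>s$ and $I_{t'}\to0$. Trapping and (2.5) give
$$\frac{\alpha+o(1)}{b_s}\le\sum_\Omega\int_\Omega W\,d\mu_{t'}\le\frac{\alpha+o(1)}{b_t}.$$
This contradicts (3.7). Thus $\liminf(\log t)/b_t\ge D_2$, and we let $D_2\uparrow D$. ∎

### 3.4 Proof of the Eyring–Kramers expansion

*Proof of Theorem 1.4.* Put $w=W(z)$. Let $B_0\subset\Omega^c$ and $B_1\subset K$ now denote small balls centered at $0$ and $z$. We choose them so that, on the doubled balls, $W$ is uniformly convex and at most $w+D/2$. Set $O=(B_0\cup B_1)^c$, and fix $R_0>D+1$ as in (2.7).

A quantity is called *negligible* if it is $O(t^{-\kappa})$ for some $\kappa>0$. By Theorem 1.3, this means that it is exponentially small in $\beta_t$.

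**A reduced free energy.** Let $Z_1(\theta)=\int_\Omega e^{-\theta W}$, $Z_0(\theta)=\int_{\Omega^c}e^{-\theta W}$ and $E_i=-(\log Z_i)'$. Laplace's method gives
$$E_0\sim\frac d{2\theta},\qquad E_1-w\sim\frac d{2\theta},\qquad E_i'\sim-\frac d{2\theta^2}.$$
For $0<m<1$, define
$$\nu_{m,\theta}=\Big(\frac m{Z_1}\mathbf 1_\Omega+\frac{1-m}{Z_0}\mathbf 1_{\Omega^c}\Big)e^{-\theta W},$$
$$\Psi(m,\theta)=a\log\frac a\theta-a+m\log\frac m{Z_1}+(1-m)\log\frac{1-m}{Z_0}.$$
For $m=\mu(\Omega)$ and $\beta=\beta(\mu)$, a direct computation gives
$$\mathcal F(\mu)=\mathrm{KL}(\mu|\nu_{m,\beta})+\Psi(m,\beta),\qquad\partial_\theta\Psi(m,\beta)=\langle\nu_{m,\beta}-\mu,W\rangle.\tag{3.8}$$
Moreover $\partial_\theta^2\Psi\sim\alpha/\theta^2$ uniformly in $m$, and $\partial_\theta\Psi$ vanishes exactly when
$$m=M(\theta):=\frac{a/\theta-E_0(\theta)}{E_1(\theta)-E_0(\theta)}.$$
With $G(\theta):=\Psi(M(\theta),\theta)$, we find
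$$M\sim\frac\alpha{w\theta},\qquad M'\sim-\frac\alpha{w\theta^2},\qquad G'=M'\log\frac{MZ_0}{(1-M)Z_1}\sim-\frac\alpha\theta.\tag{3.9}$$

For large $t$ we can thus define $m_t=\mu_t(\Omega)$, $\hat\beta_t=M^{-1}(m_t)$ and $\bar b_t=G^{-1}(\mathcal F(\mu_t))$. The function $\bar b$ is continuous and nondecreasing. Whenever $\hat\beta_t\asymp\beta_t$, Taylor's formula gives
$$\mathcal E_t:=\mathcal F(\mu_t)-G(\hat\beta_t)\asymp\mathrm{KL}(\mu_t|\nu_{m_t,\beta_t})+\frac{(\beta_t-\hat\beta_t)^2}{\beta_t^2}.\tag{3.10}$$

**The excess $\mathcal E_t$ is negligible.** Choose $D_2$ with $\sup_{x\notin B_1}(h(x,0)-W(x))<D_2<D$. Given a large $t$, use (2.2) to choose $s\in[t-t^{D_2/D},t]$ with $I_s\le Ct^{-D_2/D}\log\log t$.

We first work at time $s$, and write $\nu=\nu_{m_s,\beta_s}$. By (2.6) with $y=0$, a finite covering and (2.7), the integral $\int_O(1+W)\,d\mu_s$ is negligible. Then (2.5) gives $m_s\sim\alpha/(w\beta_s)$, so $\hat\beta_s\sim\beta_s$.

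We split $\mathrm{KL}(\mu_s|\nu)$ over $B_0$, $B_1$ and $O$. By the Bakry–Émery inequality on a convex set, the ball $B_i$ contributes at most
$$CI_s+\mu_s(B_i)\log\frac{\mu_s(B_i)}{\nu(B_i)}.$$
This is negligible, because $\mu_s(\Omega)=\nu(\Omega)$ and both measures give a negligible mass to $O$.

On $O$ we have $-\log\nu\le\beta_sW+C\log\beta_s$. Jensen's inequality and the Gagliardo–Nirenberg bound $\int\mu_s^{1+2/d}\le C\int|\nabla\sqrt{\mu_s}|^2\le C\beta_s$ give
$$\int_O\mu_s\log\mu_s\le\frac d2\,\mu_s(O)\log\frac{C\beta_s}{\mu_s(O)}.$$
Hence $\mathrm{KL}(\mu_s|\nu)$ is negligible. By Pinsker's inequality and the bounds on $O$, so is $\langle\nu-\mu_s,W\rangle$. By (3.8) and the estimate on $\partial_\theta^2\Psi$, so is $\beta_s-\hat\beta_s$. Therefore $\mathcal E_s$ is negligible.

By Proposition 3.3, $m_t\ge m_s$ up to a negligible error. Also $m_t\le a/(w\beta_t)$. Thus $\hat\beta_t\asymp\beta_t$, and $G(\hat\beta_t)\ge G(\hat\beta_s)$ up to a negligible error. Since $\mathcal F(\mu_t)\le\mathcal F(\mu_s)$, the excess $\mathcal E_t$ is negligible as well.

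By (3.9), (3.10) and Pinsker's inequality, there is $\kappa\in(0,D/14)$ such that, for all large $t$,
$$|\beta_t-\bar b_t|+|m_t-M(\bar b_t)|+\mu_t(O)\le e^{-2\kappa\bar b_t}.\tag{3.11}$$

**A test function.** Fix a large number $\beta$, and put $\delta=e^{-\kappa\beta}$ and $P_i=\int_{B_i}e^{-\beta W}$. Let $\mathrm{Cap}$ be the infimum of $\int|\nabla f|^2e^{-\beta W}$ over the functions $f$ equal to $i$ on $B_i$, for $i=0,1$. For two minima communicating through a single nondegenerate saddle, [8, Theorem 3.1] states that
$$\mathrm{Cap}\sim\frac{\beta\omega}{2\pi}\,\frac{(2\pi/\beta)^{d/2}}{\sqrt{|\det\nabla^2W(\sigma)|}}\,e^{-\beta W(\sigma)}.$$
Hence $\mathrm{Cap}/P_1\sim\Lambda\beta e^{-D\beta}$.

Let $U\in H^1(\pi_\beta)$ solve $-\mathcal L_\beta U=\mathbf 1_{B_1}/P_1-\mathbf 1_{B_0}/P_0$, with zero $\pi_\beta$-mean on $B_0$. Its mean on $B_1$ equals $\mathcal R:=\int|\nabla U|^2e^{-\beta W}$, a mean-difference constant of the kind used in [17]. Testing the equation against an admissible $f$ gives $1/\mathcal R\le\mathrm{Cap}$. Put $\varphi=U/\mathcal R$ and $\lambda=1/(\mathcal RP_1)$, so that
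$$\mathcal L_\beta\varphi=-\lambda\mathbf 1_{B_1}+\lambda\frac{P_1}{P_0}\mathbf 1_{B_0},\qquad\frac{P_1}{P_0}\le Ce^{-\beta w}.\tag{3.12}$$

On each doubled ball, $\int|\nabla\varphi|^2dx\le e^{\beta(w+D/2)}\mathrm{Cap}\le e^{-\beta D/3}$. Also $\lambda\le\mathrm{Cap}/P_1$. The Poincaré inequality and interior elliptic estimates on balls of radius $1/\beta$ give
$$\sup_{B_i}|\varphi-i|\le C\beta^{d/2}e^{-\beta D/6}+C\lambda\le\delta^2 .$$

Testing (3.12) against $(\varphi-\sup_{B_1}\varphi)_+$ and $(\inf_{B_0}\varphi-\varphi)_+$ shows that $|\varphi|\le2$ on $\mathbb R^d$. Interior estimates then show that $\nabla\varphi$ grows at most linearly, which justifies the integrations by parts below. Finally, truncating $\varphi$ at $\delta^2$ and $1-\delta^2$ and rescaling gives an admissible $f$. So $\mathrm{Cap}\le(1+o(1))/\mathcal R$, and
$$\lambda\sim\Lambda\beta e^{-D\beta}.\tag{3.13}$$

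**The flux.** Let $s$ and $t$ be the first times at which $\bar b$ equals $\beta$ and $\beta+\delta$ respectively. For $u\in[s,t]$, (3.11) gives
$$|\beta_u-\beta|\le2\delta,\qquad\langle\mu_u,\varphi\rangle=M(\bar b_u)+O(\delta^2).$$
Put $q=\exp((\beta_u-\beta)\min(W,R_0))=1+O(\delta)$ and $Q=\int|\nabla\varphi|^2d\mu_u$. The weight $q$ compensates for the difference between the two temperatures:
$$\nabla\cdot(q\nabla\varphi)-\beta_u\,q\nabla\varphi\cdot\nabla W=q\,\mathcal L_\beta\varphi-(\beta_u-\beta)\,q\,\mathbf 1_{\{W>R_0\}}\nabla W\cdot\nabla\varphi .$$

Taking $\xi=q\varphi\nabla\varphi$ in (2.3), we get $Q\le C(\lambda+\delta\sqrt{\mathcal TQ}+\sqrt{I_uQ})$. By (2.7) and (3.13), it follows that
$$Q+\mathcal T\le Ce^{\kappa\beta/2}(I_u+\lambda).$$
Now take $\xi=q\nabla\varphi$ in (2.3), and use (3.11) and (3.12):
$$\begin{aligned}\frac d{du}\langle\mu_u,\varphi\rangle=-\int\nabla\varphi\cdot J_u&=\int q\,\mathcal L_\beta\varphi\,d\mu_u+O\big(\delta\sqrt{\mathcal TQ}+\delta\sqrt{I_uQ}\big)\\&=-(1+o(1))\,\lambda M(\beta)+O(\sqrt\delta\,I_u).\end{aligned}$$
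We have $\int_s^tI=G(\beta)-G(\beta+\delta)\le\delta$. Integrating over $[s,t]$ therefore gives
$$M(\beta)-M(\beta+\delta)=(1+o(1))\,\lambda M(\beta)(t-s)+O(\delta^{3/2}).$$
By (3.9), the left side is equivalent to $\delta M(\beta)/\beta$. Hence
$$t-s\sim\frac\delta{\beta\lambda}\sim\int_\beta^{\beta+\delta}\frac{e^{D\theta}}{\Lambda\theta^2}\,d\theta .$$

**Conclusion.** Summing over consecutive intervals of this form, we obtain, as $t\to\infty$,
$$t\sim\frac{e^{D\bar b_t}}{\Lambda D\,\bar b_t^{\,2}}.$$
Taking logarithms gives $D\bar b_t=\log t+2\log\log t+\log(\Lambda/D)+o(1)$. Both assertions of the theorem now follow from (3.11) and (3.9). ∎

## References

[1] M. A. Aboubacrine Assadek. Exponential ergodicity of mean-field Langevin dynamics by synchronous coupling. arXiv preprint, 2025.

[2] M. A. Aboubacrine Assadek. A constrained Wasserstein gradient flow for mean-field Langevin dynamics. arXiv:2610.06343.

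[3] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[4] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[5] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[6] I. O. Bohachevsky, M. E. Johnson, M. L. Stein. Generalized simulated annealing for function optimization. *Technometrics* 28, 1986.

[7] J. Bolte, L. Miclo, S. Villeneuve. Swarm gradient dynamics for global optimization: the mean-field limit case. *Math. Program.* 205, 2024.

[8] A. Bovier, M. Eckhoff, V. Gayrard, M. Klein. Metastability in reversible diffusion processes I: sharp asymptotics for capacities and exit times. *J. Eur. Math. Soc.* 6, 2004.

[9] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

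[10] S. Eberle, B. Niethammer, A. Schlichting. Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation. arXiv:1612.01427.

[11] B. Engquist, K. Ren, Y. Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

[12] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[13] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.

[14] M. Herrmann, B. Niethammer, J. J. L. Velázquez. Rate-independent dynamics and Kramers-type phase transitions in nonlocal Fokker–Planck equations with dynamical control. *Arch. Ration. Mech. Anal.* 214, 2014.

[15] M. Herty, M. Zanella. Kinetic simulated annealing optimization with entropy-based cooling rate. arXiv:2504.12835.

[16] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

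[17] G. Menz, A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42, 2014.

[18] L. Miclo. Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 1992.

[19] F. Otto, M. G. Reznikoff. Slow motion of gradient flows. *J. Differential Equations* 237, 2007.
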